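\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{specification}[theorem]{Specification}
\newcommand{\Rwb}{R_{\mathrm{wb}}}
\newcommand{\Rwt}{R_{\mathrm{wt}}}
\newcommand{\own}{\mathit{own}}
\newcommand{\closed}{\mathit{closed}}
\newcommand{\ended}{\mathit{ended}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\proc}[1]{\texttt{#1}}

\begin{document}

\title{Simulating the Cache-Coherent Model in Distributed Shared Memory Without Waiting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study how many remote memory references (RMRs) it takes to run an arbitrary
$N$-process algorithm for the cache-coherent (CC) model on an asynchronous
distributed shared memory (DSM) machine. Golab showed that with reads, writes
and comparison primitives, the total must grow by more than a constant factor.
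We determine the factor for \emph{wait-free} simulations, which keep the
progress guarantees of the simulated algorithm. Given Compare-And-Swap,
Fetch-And-Add, and variables of unbounded size, it is $\Theta(\log N)$.

The simulation is deterministic, and the simulated algorithm may use
write-back caches and any single-variable primitives. Without Fetch-And-Add
the factor is $O(\log N\log^* N)$. For write-through caches, a second
simulation achieves $O(\log^7 N)$ while adding only short read-write registers.
Both simulations use unbounded memory. The $\Omega(\log N)$ lower bound holds
for all primitives that access one memory module at a time, for
obstruction-free simulations, and for zero-error randomized simulations
against a strong adversary.

\medskip\noindent
{\bf Categories and Subject Descriptors:} B.3.2 [Memory Structures]:
\textit{Shared memory}; F.1.1 [Models of Computation]:
\textit{Relations between models}.

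\smallskip\noindent
{\bf General Terms:} Algorithms, theory.

\section{Introduction}\label{sec:intro}

The cost of a synchronization algorithm is commonly measured in remote memory
references (RMRs), the accesses that a processor cannot serve by itself. In
the cache-coherent (CC) model, a process may reread any variable for free until
someone changes it. In the distributed shared memory (DSM) model, only the
variables in the process's own memory module are free. An efficient CC
algorithm therefore usually has to be redesigned for the DSM model.

Golab \cite{golab} asked whether a general simulation could do this work. For
worst-case complexity the prospects are poor: two-session group mutual
exclusion costs $O(\log N)$ RMRs in the CC model and $\Omega(N)$ in the DSM
model \cite{dh}. Golab turned to amortized complexity. Using a simple
\emph{signaling problem}, he proved that with reads, writes and comparison
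primitives, the overhead cannot be constant. That result gives no upper bound
on the overhead, and his separation disappears when Fetch-And-Add is available.
He also asked to what extent wait-freedom is responsible for the disadvantage
of the DSM model.

The two questions are linked. A simulation intended for all algorithms must
not introduce waiting. Otherwise it destroys lock-freedom and wait-freedom, and
it also breaks locks that promise a bounded exit, doorway or abort. Classical
coherence protocols do introduce waiting: while one party invalidates the
cached copies of a variable, later requests are held back. To avoid this, the
later processes must be able to finish the invalidation themselves. If $k$ of
them each invalidate $k$ copies, then $O(k)$ RMRs in the CC model become $k^2$
in the DSM model. We determine how much of this duplication is unavoidable.

\paragraph{Summary of contributions}
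The \emph{overhead} of a simulation bounds the ratio between its total number
of RMRs and that of the CC history it simulates. We prove the following, with
no restriction on the amount of memory.
\begin{enumerate}
\item Write-back caches with arbitrary single-variable primitives have a
deterministic wait-free DSM simulation with overhead $O(\log N)$. It uses
reads, writes and Compare-And-Swap (CAS) on variables of unbounded size, and
Fetch-And-Add on $O(\log N)$-bit variables. Without Fetch-And-Add the overhead
is $O(\log N\log^*N)$ (Theorem~\ref{thm:ub}).
\item Every obstruction-free simulation has overhead $\Omega(\log N)$, provided
each step accesses one memory module. Zero-error randomization does not help
against a strong adversary (Theorem~\ref{thm:lb} and Corollary~\ref{cor:lb}).
\item Write-through caches have a deterministic wait-free simulation with
overhead $O(\log^7N)$ that needs neither wide variables nor strong primitives
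of its own (Theorem~\ref{thm:rw}).
\end{enumerate}
In Golab's model, which has CAS and does not limit word size, the amortized
advantage of caches is thus $O(\log N\log^*N)$ for every algorithm, with its
safety and progress properties retained. (Bounds on a process's own steps grow
by a polynomial in $N$.) When Fetch-And-Add is added, wait-free signaling with
many signalers has amortized DSM complexity $\Theta(\log N)$, compared with
$O(1)$ if waiting is allowed \cite[Section~7]{golab}. For that problem the
whole gap between the models is due to the progress requirement.

\paragraph{Road map}
Sections~\ref{sec:model}--\ref{sec:spec} cover the model, earlier work, and the
problems we use. The main simulation is in Section~\ref{sec:ub}, and the lower
bound in Section~\ref{sec:lb}. Section~\ref{sec:add} gives the simulation from
short registers. Section~\ref{sec:disc} discusses limitations, and
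Section~\ref{sec:conc} concludes.

\section{Model}\label{sec:model}

\paragraph{Processes and steps}
There are $N\ge2$ asynchronous processes. A step applies an atomic operation
to one shared variable. An operation maps the variable's value to a new value
and a response. It is an \emph{update} at a given value if it changes that
value, and a \emph{query} otherwise. Load-Linked/Store-Conditional fits this
description if values carry version numbers. Local computation is free. Unless
stated otherwise, the size and number of variables are unrestricted. We write
$\log$ for the binary logarithm, and take $\log^*$ to be at least~$1$.

\paragraph{Histories and progress properties}
A \emph{history} is a sequence of steps, scheduled arbitrarily from the initial
configuration. An algorithm is \emph{wait-free} if the number of steps in a
procedure call is bounded by a function of $N$. It is \emph{obstruction-free}
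if, from every reachable configuration, a process running alone completes its
call. A randomized algorithm must always be safe, and its solo runs must
complete with probability~$1$. A \emph{strong adversary} sees all past coin
flips when it schedules a step.

\paragraph{Remote Memory References}
In the DSM model each variable lies in the module of one process, and every
access by another process is an RMR. In the CC model caches start empty.
Consider two conditions on an access by $p$ to $X$.
\begin{itemize}
\item[(a)] It is a query, $p$ has accessed $X$ before, and no other process has
updated $X$ since $p$'s last access.
\item[(b)] Process $p$ has updated $X$ before, and no other process has
accessed $X$ since $p$'s last update.
\end{itemize}
The \emph{write-back} cost $\Rwb$ of a history counts the accesses satisfying
neither condition. The \emph{write-through} cost $\Rwt$ counts all accesses
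except reads satisfying~(a). Thus $\Rwb\le\Rwt$. Both measures are generous to
the CC model, since caches have unlimited capacity and queries never
invalidate a copy.

\section{Related Work}\label{sec:rel}

The closest work is Golab's separation \cite{golab}, which followed the
worst-case separation of Danek and Hadzilacos \cite{dh}. Golab's lower bound
allows waiting and needs only one signaler, but restricts the primitives. Ours
allows any primitives, but uses many signalers and obstruction-freedom. The
CC-to-DSM transformations surveyed in \cite{golab} apply to restricted classes
of locks. Golab, Hadzilacos, Hendler and Woelfel \cite{ghhw} simulate
comparison primitives by reads and writes with constant overhead. Their
simulation stays within one model and is blocking. We know of no earlier
wait-free simulation of the CC model in the DSM model with polylogarithmic
overhead.

Keeping a directory of cached copies goes back to Censier and Feautrier
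\cite{cf}, and in software to Li and Hudak \cite{lh}. We implement the
directory with the combining tree of Afek, Dauber and Touitou \cite{adt}.
Jayanti \cite{jayanti} noted that it takes logarithmic time when variables are
unbounded.

We treat invalidation as an instance of \emph{Certified Write-All}, in which
asynchronous processes cooperate to perform a list of tasks. Buss, Kanellakis,
Ragde and Shvartsman \cite{bkrs} proved that $n$ processes need
$\Omega(n\log n)$ steps for $n$ tasks. Our lower bound uses their halving
adversary. Anderson and Woll \cite{aw} achieved $O(n^{1+\epsilon})$ steps using
permutations of low contention, which we use in a base case. Alistarh, Bender,
Gilbert and Guerraoui \cite{abgg} achieved $O(n\log^7n)$ deterministically with
reads and writes. A tight simulation needs a smaller bound, so we prove one for
our stronger model. It uses covering families similar in spirit to the
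expanders of Chlebus and Kowalski \cite{ck05} and to the families that Fischer
and Gelles \cite{fg} use in the congested clique.

\section{Problem specification}\label{sec:spec}

\begin{specification}[Simulation]
A \emph{simulation} gives a linearizable \cite{hw} DSM implementation of each
shared variable. It has \emph{overhead} $f$ with respect to
$R\in\{\Rwb,\Rwt\}$ if every finite history $H$ has a linearization $H^*$,
containing all operations invoked in $H$, such that $H$ incurs at most
$f\cdot R(H^*)$ RMRs.
\end{specification}

Both costs are sums over variables, and linearizability is a local property.
It therefore suffices to simulate one variable $X$.

\begin{specification}[Write-All]
In a \emph{$(u,K)$-protocol}, up to $K$ processes with distinct names in
$\{1,\dots,K\}$ each make one call, with the same list of at most $u$ tasks. A
task is a short action that may be repeated, and counts as one step. A call may
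return only after every task has been performed by some process.
\end{specification}

For $K$ a power of two, let $W(u,K)$ be the least $w$ such that some
deterministic $(u,K)$-protocol takes at most $w$ steps in total in every
history. This quantity depends on the available primitives. A protocol with
such a bound is wait-free.

\begin{specification}[Signaling \cite{golab}]
There are two procedures, \proc{Signal} and \proc{Poll}. A \proc{Poll} may
return true only if some \proc{Signal} has started. It must return true if some
\proc{Signal} finished before the \proc{Poll} started.
\end{specification}

\section{Upper bound for DSM model}\label{sec:ub}

\begin{theorem}\label{thm:ub}
Variables supporting arbitrary operations have a deterministic wait-free
simulation, from reads, writes and CAS on unbounded variables, whose overhead
with respect to $\Rwb$ is $O(\log N\log^*N)$. If Fetch-And-Add on
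$O(\log N)$-bit variables is also available, the overhead is $O(\log N)$.
\end{theorem}

\subsection{Overview of proof}

A directory records who holds a copy of $X$. A request that conflicts with
these copies is queued, as are all later requests. The queued processes
invalidate the copies together. The first to finish applies the whole queue in
one directory operation, which begins a new \emph{epoch}. Positions in the
queue serve as consecutive names. This lets the invalidation be a Write-All
instance whose size is proportional to the number of processes involved, rather
than to $N$. Part~1 shows that the CC history pays, on average, a constant
number of RMRs for each of these processes.

Part~2 bounds the cost of Write-All. Teams of processes work on overlapping
sets of tasks, chosen so that any small fraction of the teams covers nearly
everything. The first teams to finish then determine a short list of remaining
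tasks, and no process needs to hear from a slow team.

\subsection{Proof---Part 1}

We use objects that are accessed through \emph{ports}. A port is used either by
one process, for a sequence of requests, or by many processes that all submit
the same single request. In the second case the request takes effect once, and
all callers get the same response. The next lemma is essentially from
\cite{adt,jayanti}; we include a proof to cover shared ports.

\begin{lemma}\label{lem:univ}
Every deterministic object with $G$ ports has a linearizable implementation
from reads, writes and CAS in which a call takes $O(1+\log G)$ steps.
\end{lemma}

\begin{proof}
Take a balanced binary tree with a leaf for each port, and at least two leaves.
A leaf holds its port's latest request and a sequence number. An inner node
holds a vector of such entries, one for each leaf below it. The root also holds
the object's state and the last response for each port.

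To \emph{refresh} a node, a process reads it, reads its children, and tries to
install their combined entries by CAS. At the root, the same CAS applies the
newly included requests in port order. A call writes its leaf, refreshes each
ancestor twice from the bottom up, and reads its response at the root.

A successful CAS installs entries that were read after the replaced value was
installed. By induction, sequence numbers never decrease, and no node returns
to an earlier value. Suppose a request has reached a child of a node. If one of
the caller's two refreshes succeeds, the request reaches the node. If both
fail, the node changed during each of them. The process responsible for the
change during the second refresh read the node after the change during the
first. It therefore read the request in the child, and installed it.

Thus each request reaches the root during its call. It is applied exactly once,
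and is linearized at that CAS.
\end{proof}

\paragraph{The directory}
The directory of $X$ has one port per process. Its state consists of a value
$x$, an epoch number $e$, a set $S$ of holders, an owner $\own$, a queue $Q$,
and a saved response for each process. Initially $x$ is the initial value of
$X$, $e=1$, $\own=\bot$, and $S$ and $Q$ are empty. Here $\bot$ is neither a
process nor a value of $X$. There are two operations.

\begin{description}
\item[$\proc{Request}(p,o)$.]
The request is \emph{granted} if $Q$ is empty and one of the following holds:
(i) $S\subseteq\{p\}$; (ii) $\own=\bot$ and $o$ is a query at $x$. In that case,
set $\own:=p$ if $o$ is an update at $x$. Then apply $o$ to $x$, add $p$ to
$S$, and return the response of $o$ together with $(e,x,\own)$.

Otherwise the request is \emph{queued}: append $(p,o)$ to $Q$, and return
$(e,S,\own,|Q|)$.

\item[$\proc{Commit}(p,e',y)$.]
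If $e=e'$, end the epoch as follows. Set $x:=y$ unless $y=\bot$. Apply the
operations of $Q$ to $x$ in order, saving their responses. Increment $e$, empty
$S$ and $Q$, and set $\own:=\bot$.

Whether or not the epoch was ended, return the response saved for $p$.
\end{description}

\paragraph{The simulation}
For each epoch $e$, the module of $p$ contains a flag $F[p,e]$, initially $0$,
and a cell $C[p,e]$, initially $(\mathrm{open},\bot)$. Process $p$ may also
hold a private \emph{copy} $(e,v,\own)$. It applies an operation $o$ to $X$ as
follows.
\begin{enumerate}
\item If $p$ holds a copy $(e,v,\own)$ and reads $F[p,e]=0$, it tries to finish
locally.
  \begin{itemize}
  \item If $o$ is a query at $v$, return its response.
  \item If $o$ updates $v$ to $v'$ and $\own=p$, read $C[p,e]$. If it is open,
  try once to CAS it to $(\mathrm{open},v')$. On success, put $v'$ in the copy
  and return the response of $o$.
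  \end{itemize}
\item Discard any copy and call $\proc{Request}(p,o)$. If it is granted, keep
the returned triple as the copy, and return the response.
\item Otherwise let the result be $(e,S,q,j)$, and let $n$ be the least power
of two with $n\ge\max(|S|,j)$. Using name $j$, run an $(n,n)$-protocol reserved
for the pair $(e,n)$. Its tasks are the writes $F[h,e]:=1$ for $h\in S$.
\item If $q=\bot$, let $y=\bot$. Otherwise read $C[q,e]$ repeatedly until it
has the form $(\mathrm{sealed},y)$. After each read of a value
$(\mathrm{open},z)$, try to CAS it to $(\mathrm{sealed},z)$.
\item Return $\proc{Commit}(p,e,y)$.
\end{enumerate}
An operation is \emph{slow} if it reaches line~2. Other operations incur no
RMRs.

\begin{lemma}\label{lem:correct}
The simulation is wait-free and linearizable.
\end{lemma}

\begin{proof}
The code has the following three properties.
\begin{itemize}
\item[(P1)] If $\own=q\ne\bot$, then $S=\{q\}$.
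\item[(P2)] Once $Q$ is nonempty, $x$, $S$ and $\own$ are fixed until the epoch
ends. Hence the callers of a protocol in line~3 have the same tasks and
distinct names.
\item[(P3)] Flags of epoch $e$ are set, and its cells sealed, only after a
request is queued in $e$. The epoch ends only after all its holders' flags are
set and its owner's cell, if there is an owner, is sealed.
\end{itemize}
When line~4 starts with $q\ne\bot$, the flag $F[q,e]$ is set. From then on $q$
applies at most one more CAS to $C[q,e]$ in line~1. Every other change seals
the cell. So line~4 needs at most three reads, and the simulation is wait-free.

Linearize a local query at its read of the flag, and a local update at its CAS.
Linearize a granted operation at its \proc{Request}. Linearize the queued
operations, in queue order, at the \proc{Commit} that ends their epoch. Each
point lies within the operation's interval.

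Define the \emph{current value} to be the value in $C[\own,e]$ if there is an
owner and that value is not $\bot$, and to be $x$ otherwise. We check that each
operation acts on the current value. By (P3), a local operation is linearized
during the epoch of its copy. Before an epoch ends, only its owner changes the
current value. By (P1) the owner is the only holder, and it changes its copy
accordingly. So local operations act on the current value.

An owner becomes slow only after finding its flag set or its cell sealed. By
(P3), it is granted no further request in that epoch, and by (P1) nobody else
is. Hence requests are granted only when $\own=\bot$, and then $x$ is the
current value. Finally, the \proc{Commit} that ends an epoch applies the queue
to the sealed value if there is one, and to $x$ otherwise. In both cases this
is the current value. The response saved for $p$ is not overwritten before $p$
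collects it, since $p$ has only one pending operation.
\end{proof}

These linearization points never depend on later steps. The simulation is
therefore strongly linearizable in the sense of \cite{ghw}.

For a finite history $H$, let $H^*$ be the linearization above, followed by
the operations not yet linearized. Let $\sigma_e$ be the part of $H^*$
belonging to epoch $e$. It includes the queue applied at the end of $e$, and
the appended operations belong to the last epoch.

\begin{lemma}\label{lem:slow}
$H$ contains at most $16\,\Rwb(H^*)$ slow operations.
\end{lemma}

\begin{proof}
First, a process has at most three requests in an epoch. After one granted
request, a second can be granted only if it is an update, which makes the
process the owner. Any further request in that epoch is queued. After a queued
request, the process makes no new one until the epoch has ended.

Second, if epoch $e$ has ended, then $\sigma_e$ contains an update, and it
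contains operations of two different processes. To see this, let $(p,o)$ be the
first request queued in $e$. At that time $S\not\subseteq\{p\}$, so another
process had been granted a request. Moreover, either there was an owner, which
had applied an update, or $o$ was an update at $x$. In the latter case the
\proc{Commit} applies $o$ to that same value.

Now fix $p$, and list the epochs in which it has operations. Let
$e_1<e_2<e_3$ be consecutive in this list. We claim that $p$ incurs an RMR in
one of these three epochs of $H^*$. If another process applies an update in
$\sigma_{e_2}$, then $p$'s next access is an RMR. Otherwise $p$ applies an
update in $\sigma_{e_2}$. Another process accesses $X$ in $\sigma_{e_1}$, and
$p$'s first update after that access is an RMR. This proves the claim.

Suppose the list has $t\ge1$ entries and $p$ incurs $r$ RMRs in $H^*$. The
claim gives $r\ge\lfloor t/3\rfloor$, and $p$'s first access gives $r\ge1$.
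So $t\le5r$. Allowing for one request that has not yet taken effect, $p$ has at
most $3t+1\le16r$ slow operations.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $\omega$ be the maximum of $W(n,n)/n$ over powers of two $n\le2N$. The
simulation has overhead $O(\log N+\omega)$, and each operation takes
$O(\log N+N\omega)$ steps.
\end{lemma}

\begin{proof}
Outside line~3, an operation takes $O(\log N)$ steps by Lemma~\ref{lem:univ}.
Fix an epoch, and let $m$ be the largest size that $S$ or $Q$ reaches in it.
Then $m\le N$, and the epoch has at least $m$ requests. Its Write-All instances
have distinct sizes $n<2m$, all powers of two. Together they take at most
$4m\omega$ steps. Sum over epochs and apply Lemma~\ref{lem:slow}.
\end{proof}

\subsection{Proof---Part 2}

Clearly $W(u,K)\le uK$, and $W$ is nondecreasing in $u$. Also
$W(u,2K)\le2W(u,K)$, since the two halves of the name space can work
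independently. We begin with a crude bound. Below, $c$ and $c'$ are absolute
constants.

\begin{lemma}\label{lem:crude}
For $s\ge1$ we have $W(2^s,K)\le cs(2^s+Ks)$.
\end{lemma}

\begin{proof}
Let $u=2^s$, and suppose first that $K\le u$. Use Lemma~\ref{lem:univ} to
implement a dispatcher. A call reports the caller's previous task as done. It
then assigns the caller an unreported task with the fewest assignees, or says
that none remains.

A task loses no assignee before it is reported. If it is first reported when
$r$ tasks are unreported, then at least $r$ were unreported at its last
assignment. So it is assigned at most $1+K/r$ times. The same holds for tasks
that are never reported, if we give them the unused values of $r$. Summing over
$r=1,\dots,u$ gives $O(u+Ks)$ calls, of $O(s)$ steps each.

For $K>u$, use $W(u,K)\le(K/u)W(u,u)$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $q\le u$ and $J\le G\le K$ be powers of two, and let $L$ be an integer with
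\[
L\ge2q\ln(\eu G/J)\qquad\text{and}\qquad J>2q\ln(\eu u/L).
\]
Then
\[
W(u,K)\le G\,W\!\left(\frac uq,\frac KG\right)+W(L,K)
 +W\!\left(u,\frac{KJ}{G}\right)+cK(1+\log G).
\]
\end{lemma}

\begin{proof}
We may assume $L<u$. There are task sets $A_1,\dots,A_G$, each of size at most
$u/q$, such that any $J$ of them cover all but at most $L$ tasks. Indeed, form
each set from $u/q$ independent uniform samples. The probability that some $J$
sets all miss some $L$ tasks is at most
\[
\binom uL\binom GJ\Bigl(1-\frac Lu\Bigr)^{Ju/q}
\le\exp\Bigl(L\ln\frac{\eu u}L+J\ln\frac{\eu G}J-\frac{LJ}q\Bigr)<1.
\]

Write each name as a pair $(i,j)$, where $i\le G$ is a team and $j\le K/G$.
Team $i$ first runs a $(u/q,K/G)$-protocol on $A_i$. A member that returns from
it uses port $i$ of a list object to submit the request ``append $i$ and return
the list.'' By Lemma~\ref{lem:univ}, all members of the team get the same list.
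Let $\rho$ be its length. Different teams get different values of $\rho$.

If $\rho>J$, the process knows the first $J$ teams in the list, and their tasks
are done. All such processes run one $(L,K)$-protocol on the tasks that these
teams do not cover. If $\rho\le J$, the process takes the name $(\rho,j)$ in a
$(u,KJ/G)$-protocol on all the tasks. In either case every task is done when
the process returns. Adding the costs gives the bound.
\end{proof}

Put $w(t,\kappa)=W(2^t,2^\kappa)/2^\kappa$, which is nonincreasing in $\kappa$.
Let $\ell\ge6$ be an integer and $\mu=\lceil\log(5\ell)\rceil$, so that
$\mu\le\ell$. For $1\le k\le t\le2^\ell$ and $\kappa\ge t+4\ell$, we claim that
\begin{equation}\label{eq:step}
w(t,\kappa)\le w(t-k,\ \kappa-k-4\ell)+w(k+\mu,\kappa)+c'(k+\ell).
\end{equation}
Apply Lemma~\ref{lem:split} with $q=2^k$, $J=2^{k+2\ell}$, $G=2^{k+4\ell}$ and
$L=2^{k+\mu}$. Its conditions hold because $5\ell\ge2+4\ell\ln2$ and
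$2^{2\ell}>2t$. By Lemma~\ref{lem:crude}, its third term divided by $2^\kappa$
is at most $ct(2^{t-\kappa}+2^{-2\ell}t)\le2c$. This proves \eqref{eq:step}.

We first treat the case of many more processes than tasks. Define
\[
a(t)=w(t,2t),\qquad \beta(s)=\max_{1\le t\le s}a(t)/t.
\]

\begin{lemma}\label{lem:many}
With reads, writes and CAS, $\beta(s)=O(\log^*s)$. With Fetch-And-Add on
$O(\log N)$-bit variables as well, $\beta(s)=O(1)$ for $s\le\log(2N)$.
\end{lemma}

\begin{proof}
Let $s$ exceed a sufficiently large constant, and let $\ell=\lceil\log s\rceil$.
For $5\ell<t\le s$, use \eqref{eq:step} with $k=4\ell$ and $\kappa=2t$. Since
$t\ge4\ell+\mu$, we get
\[
a(t)\le a(t-4\ell)+a(4\ell+\mu)+5c'\ell.
\]
Induction on $t$, starting from the values $t\le5\ell$, gives
\begin{equation}\label{eq:beta}
\beta(s)\le\Bigl(1+\frac{\mu}{4\ell}\Bigr)\beta(5\ell)+2c'.
\end{equation}
The map $s\mapsto5\lceil\log s\rceil$ reaches a constant after $O(\log^*s)$
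iterations. Each iteration replaces $\ell$ by $\mu\le\ell/2$. Hence the ratios
$\mu/\ell$ have bounded sum, and the factors in \eqref{eq:beta} have bounded
product. The first claim follows.

For the second claim, two iterations of \eqref{eq:beta} reduce the problem to
$u=2^t=O((\log\log N)^5)$ tasks. It suffices to give a $(u,u)$-protocol with
$O(u\log u)$ steps, since $a(t)\le w(t,t)$. One Fetch-And-Add variable can hold
$u$ counters of $t+1$ bits each. Following \cite{aw}, give process $i$ a
permutation $\pi_i$ of the tasks. The process repeatedly reads the variable,
performs the first task in $\pi_i$ whose counter is zero, and increments that
counter. It returns when no counter is zero. Counters never exceed $u$.

Order the tasks by the time their counters become nonzero, putting the
remaining tasks last. A task chosen by process $i$ comes later in this order
than all its predecessors in $\pi_i$. That is, it is a left-to-right maximum of
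$\pi_i$. For a fixed order and a random permutation, the number $Z$ of such
maxima satisfies $\mathrm E[2^Z]=\prod_{r=1}^u(1+1/r)=u+1$. By Markov's
inequality, $u$ independent permutations have at least $2u\log(u+1)$ maxima in
total with probability at most $(u+1)^{-u}<1/u!$. So some choice of
permutations has fewer than that many for every order.
\end{proof}

\begin{lemma}\label{lem:wa}
For $n=2^s\ge2$ we have $W(n,n)=O(nsb)$, where $b=1+\beta(s)$.
\end{lemma}

\begin{proof}
We may assume that $s$ is large. Let $\ell=\lceil\log s\rceil$. We first show
that
\begin{equation}\label{eq:slack}
w(t,\kappa)=O(sb)\quad\text{if } t\le s\text{ and }\kappa\ge t+4\ell(\ell+1).
\end{equation}
Apply \eqref{eq:step} repeatedly to its own first term, with
$k=\lceil t/2\rceil$. After at most $\ell+1$ applications we reach $t=0$, where
$w\le1$. Each application lowers $\kappa-t$ by $4\ell$, so
$\kappa\ge t+4\ell\ge2(k+\mu)$ holds before each of them. The second term of
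\eqref{eq:step} is therefore at most $a(k+\mu)\le(k+\mu)\beta(s)$. The values
of $k+\ell$ sum to at most $s+\ell(\ell+1)=O(s)$, which proves
\eqref{eq:slack}.

Now let $z=5\ell^2$, and let $g$ be the least power of two exceeding $4z$. For
$n/2^\ell<K\le n$, apply Lemma~\ref{lem:split} with
\[
u=n,\qquad q=n/2^z,\qquad G=gq,\qquad J=G/2,\qquad L=4q.
\]
Its conditions hold because $4\ge2\ln(2\eu)$, $g/2>2z$, and $G\le n/2^\ell$ for
large $s$. Its first term is at most $cz(gn+Kz)=O(nz^2)$ by
Lemma~\ref{lem:crude}. Its second term is $O(Ksb)$ by \eqref{eq:slack}, because
$s-\ell\ge(s-z+2)+4\ell(\ell+1)$ when $\ell\ge6$. Hence
\[
W(n,K)\le W(n,K/2)+O(nz^2+Ksb).
\]
Use this inequality $\ell$ times, starting from $K=n$. Since $\ell z^2=O(s)$,
the added terms total $O(nsb)$. What remains is $W(n,n/2^\ell)$, which is at
most $2cns$ by Lemma~\ref{lem:crude}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
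By Lemmas~\ref{lem:many} and~\ref{lem:wa}, $\omega=O(\log N\log^*N)$, and
$\omega=O(\log N)$ with Fetch-And-Add. Apply Lemmas~\ref{lem:correct}
and~\ref{lem:reduce}.
\end{proof}

\begin{corollary}\label{cor:port}
Let $\mathcal A$ be a deterministic CC algorithm with amortized write-back cost
$T$ per call, or per participant. There is a DSM algorithm $\mathcal A'$, using
reads, writes and CAS on unbounded variables, with amortized cost
$O(T\log N\log^*N)$. With Fetch-And-Add the cost is $O(T\log N)$. Every sequence
of calls and responses of $\mathcal A'$ is one of $\mathcal A$, and a process
simulates each step of $\mathcal A$ within $O(N\log N\log^*N)$ steps of its own.
\end{corollary}

\begin{proof}
Simulate every variable of $\mathcal A$. Replacing each simulated operation by
one step at its linearization point gives a history of $\mathcal A$ with the
same calls, responses and participants. The bounds follow from
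Theorem~\ref{thm:ub} and Lemma~\ref{lem:reduce}.
\end{proof}

For example, the $O(\log N)$-RMR algorithm for two-session group mutual
exclusion in \cite{dh} yields a DSM algorithm with $O(\log^2N\log^*N)$
amortized RMRs per passage. The worst case is $\Omega(N)$ \cite{dh}.

\section{Lower bound for DSM model}\label{sec:lb}

In this section a step may apply any atomic operation to the entire contents
of one memory module.

\begin{theorem}\label{thm:lb}
Let $m\le N/2$ be a power of two. Fix $m$ waiters, which call \proc{Poll}, and
$m$ other processes, the signalers, which call \proc{Signal} at most once.
Every obstruction-free signaling algorithm has a history of these processes
with at least $(m/2)\log m$ RMRs in the DSM model. In it, every \proc{Poll}
finishes before any \proc{Signal} starts. For a randomized algorithm, a strong
adversary produces such a history with probability~$1$.
\end{theorem}

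\begin{proof}
We first make the waiters poll locally, as in \cite{golab}, and then use the
halving strategy of \cite{bkrs} against the signalers.

Call a waiter \emph{quiet} if its next \proc{Poll}, run alone, has positive
probability of finishing without an RMR. While some waiter is not quiet, let it
run one \proc{Poll} alone. With probability~$1$ this costs an RMR. If it
happens $(m/2)\log m$ times, we are done. Otherwise we reach a configuration
$\Gamma$ in which all waiters are quiet and between calls. Their RMR-free calls
from $\Gamma$ return false, since no \proc{Signal} has started.

From now on only signalers take steps. Let $U$ be the set of waiters whose
modules have not been accessed since $\Gamma$. No \proc{Signal} can return
while $U$ is nonempty. If one did, a waiter in $U$ could then make the same
RMR-free call as from $\Gamma$, and return false.

We maintain a set $V\subseteq U$, initially all $m$ waiters, and proceed in
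rounds while $|V|\ge2$. Run each signaler alone until it is about to access the
module of a waiter in $V$. It gets there, by obstruction-freedom and the
previous paragraph. Choose the $|V|/2$ waiters of $V$ whose modules are
targeted by the most signalers. At least $m/2$ signalers target these modules.
Let each of them take its step, which is an RMR, and remove the chosen waiters
from $V$. There are $\log m$ rounds, each with at least $m/2$ RMRs.
\end{proof}

\begin{corollary}\label{cor:lb}
Every obstruction-free simulation of a read-write bit has overhead
$\Omega(\log N)$ with respect to both $\Rwt$ and $\Rwb$. With reads, writes,
CAS and Fetch-And-Add on unbounded variables, the optimal overhead of a
wait-free simulation is $\Theta(\log N)$. So is the DSM complexity of wait-free
signaling with many signalers, amortized per participant.
\end{corollary}

\begin{proof}
Let \proc{Signal} set a bit and let \proc{Poll} read it. This costs $O(1)$ per
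participant in the CC model. Run it on the simulation, and apply
Theorem~\ref{thm:lb} with $m>N/4$. In every linearization of the resulting
history, all reads precede all writes, so $\Rwb\le\Rwt\le2m$. The overhead is
therefore at least $(\log m)/4$. The upper bounds are Theorem~\ref{thm:ub} and
Corollary~\ref{cor:port}.
\end{proof}

\section{Additional complexity bounds}\label{sec:add}

For write-through caches, polylogarithmic overhead needs neither CAS nor wide
variables. Call a read-write register \emph{short} if it holds one of the
following: a value of $X$; a counter bounded by one plus the number of updates
so far; or $O(\log N)$ bits.

\begin{theorem}\label{thm:rw}
A variable $X$ with arbitrary operations, including a read, has a deterministic
wait-free simulation from one variable of the same type and short registers,
with overhead $O(\log^7N)$ with respect to $\Rwt$.
\end{theorem}

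We use two published deterministic algorithms for $O(\log N)$-bit read-write
registers. The first is an $(n,n)$-protocol with $O(n\log^7n)$ total steps
\cite{abgg}, used for $n=O(N)$. The second is one-shot renaming \cite{ck08}. If
$k$ of the $N$ processes participate, with $k$ unknown, each obtains a distinct
name of size $O(k)$ in $O(\log^4N)$ steps. We also need three simple tools.

\paragraph{Finding the epoch}
Flags $\ended[1],\ended[2],\dots$ are set in order, and the \emph{current
epoch} is the index of the first unset flag. A process $p$ ends epoch $e$ by
writing $A[p]:=e+1$ and then $\ended[e]:=1$. Initially $A[p]=1$.

Procedure \proc{Current} starts from the caller's previous result $e_0$,
initially~$1$. If $\ended[e_0+N^2]$ is unset, it binary searches that interval
for the first unset flag and returns its index $e$. Otherwise it reads all of
$A$, takes the maximum $e$, sets $\ended[e-1]$, and returns $e$. In both cases
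the current epoch is at most $e$ when the call starts, and at least $e$ when it
finishes. So $e$ is current at some moment during the call.

Each process scans $A$ at most once per $N^2$ ended epochs, so all scans
together cost $O(1)$ per ended epoch. (A similar amortization appears in
\cite{bhmt}.) The rest of a call takes $O(\log N)$ steps.

\paragraph{Detecting a change}
Each epoch has a conflict detector \cite{ae}, $\proc{Agree}_e(v)$. All calls
returning true have the same argument, and a call returns false only if two
different values have been submitted.

To implement it, the caller first returns false if it has itself submitted a
different value before. Otherwise it climbs a binary tree from its own leaf. At
each node it writes $v$ to the register for its side, and reads the register
for the other side. It returns false on seeing a different value, and true on
passing the root. By induction, all calls entering a node from one side carry
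the same value. Of two calls from opposite sides, at least one sees the other
side's value. So all calls passing the node agree.

\paragraph{Registering and flushing}
Each epoch has a renaming object, which a process calls the first time it needs
a name in that epoch. To \emph{register}, process $p$ with name $i$ writes
$\mathit{slot}[e,i]:=p$ and sets $\mathit{level}[e,\lceil\log i\rceil]$.

To \emph{flush}, a process with name $i$ reads the $O(\log N)$ level flags. It
takes the least power of two $n\ge2$ that is at least $i$, and at least $2^d$
for every set level $d$. It then runs an $(n,n)$-protocol reserved for $(e,n)$.
Task $j$ reads $\mathit{slot}[e,j]$ and, if it finds a process $h$, sets the
flag $F[h,e]$ in $h$'s module.

\paragraph{The simulation}
Store $X$ in any module. If $p$ holds a copy $(e,v)$ and finds $F[p,e]=0$, its
read returns $v$. Otherwise the read returns the result of \proc{Sync}. Any
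other operation is applied directly to $X$, and then calls \proc{Sync} before
returning its own response. Procedure \proc{Sync} is as follows; all flags are
initially $0$.
\begin{enumerate}
\item Discard any copy. Let $e:=\proc{Current}()$.
\item Read $v:=X$.
\item If $\proc{Agree}_e(v)$ is true, register in $e$ and then read
$\closed[e]$. If it is $0$, keep the copy $(e,v)$ and return $v$.
\item Set $\closed[e]$. Read $v:=X$. If $\ended[e]=0$, write
$\mathit{last}[e]:=v$.
\item Flush $e$, end $e$, and return $\mathit{last}[e]$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:rw}]
Every component is wait-free. Call a \proc{Sync} \emph{successful} if it finds
$\closed[e]=0$ in line~3. Successful calls for $e$ read $X$ during epoch $e$,
before $\closed[e]$ is set, and they all read the same value $v_e$. They
register before any flush of $e$ begins, so their flags are set before $e$
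ends. Also, $\mathit{last}[e]$ is written before $e$ ends. Every value written
there was read from $X$ after $\closed[e]$ was set and before $e$ ended.

\emph{Linearizability.}
A \emph{checkpoint} is the end of an epoch, or the read in line~2 of a
successful \proc{Sync}. Every completed \proc{Sync} contains one, because an
unsuccessful call contains the end of its epoch. Linearize each non-read
operation at the first checkpoint after its access to $X$, keeping the order of
these accesses. Then all their responses are correct, and after each checkpoint
the simulated value equals the stored value.

Linearize a read with a successful \proc{Sync} just after its own checkpoint.
Linearize a cached read when it finds $F[p,e]=0$. At that moment the latest
checkpoint belongs to a successful call for $e$, so $v_e$ is the right
response. A read with an unsuccessful \proc{Sync} returns a value that $X$ had
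between the end of $e$ and the preceding checkpoint. Insert it at the
corresponding place among the operations linearized at the end of $e$. Finally,
append the remaining pending operations, starting with the non-reads already
applied to $X$, in their order. This defines $H^*$.

\emph{Cost.}
The first process to set $\closed[e]$ got false from $\proc{Agree}_e$. So two
different values were read from $X$ during $e$. Hence every ended epoch
contains an update, which is linearized in that epoch or at its end.

The reads of a process $p$ call \proc{Sync} at most twice for each epoch. Once
$p$ has a copy, a read calls \proc{Sync} only after the epoch is closed, and a
call for that epoch is then unsuccessful. Suppose $p$'s reads complete such
calls for epochs $e_1<e_2<e_3$. An update of epoch $e_2$ lies between the reads
for $e_1$ and those for $e_3$. Either this update is $p$'s own, or $p$'s next
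access follows an update by another process. In both cases $\Rwt$ charges $p$.
It also charges $p$'s first access and all its non-read operations. As in
Lemma~\ref{lem:slow}, there are $O(\Rwt(H^*))$ calls to \proc{Sync} in total.

If $k$ processes call \proc{Sync} for an epoch, their names are $O(k)$. The
epoch's Write-All instances then have total size $O(k)$, so renaming and
flushing cost $O(k\log^7N)$ steps. The remaining cost is $O(\log N)$ per call,
and $O(1)$ per ended epoch.
\end{proof}

\section{RMRs vs.\ Observed Performance}\label{sec:disc}

Our simulations compare the power of two models, and they are not ready for
practical use. Both take fresh memory for each epoch. The first stores the
whole directory in one variable, and counts an access to it as one RMR. Its set
families and permutations come from existence proofs, and its constants are
large. Theorem~\ref{thm:rw} avoids wide variables at the price of a higher
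power of $\log N$. Neither simulation covers write-update caches, in which one
RMR refreshes every copy.

Amortization cannot be dropped. From the configuration $\Gamma$ in
Section~\ref{sec:lb}, a lone signaler must access all $m$ waiters' modules.

The lower bound does not depend on word size or on the amount of memory. It
applies whenever invalidations are sent one module at a time by processes that
may be delayed, and that may not wait for one another. Richer remote atomic
instructions do not remove it. A broadcast bus, or a directory controller that
is assumed never to stall, lies outside its assumptions.

\section{Conclusion}\label{sec:conc}

With CAS, Fetch-And-Add and unbounded variables, simulating cache coherence
without waiting multiplies the total number of RMRs by $\Theta(\log N)$. No
stronger single-module primitive lowers this factor. We leave a gap of
$\log^*N$ for CAS alone, and a larger polylogarithmic gap for short read-write
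registers. By Lemma~\ref{lem:reduce}, an $O(n\log n)$-step Write-All protocol
from CAS would close the first gap. We also leave open whether our bounds can
be achieved with bounded memory.

\end{document}
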